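\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\B}{{\rm B}}
\newcommand{\vv}{{\rm v}}
\newcommand{\cH}{{\cal H}}
\newcommand{\ineff}{{\rm ineff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{The exact price of short lags in fitting Mat\'ern models: how far the near-efficiency
of the ``Gibbs-energy and empirical-variance'' method can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian Mat\'ern process of known regularity $\nu$ is observed on a grid of step $\delta$,
possibly with Gaussian white noise of known variance. Girard showed that the large-$n$ inefficiency
of his CGEM-EV estimates of the variance and the range, relative to maximum likelihood, tends as
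$\delta\to0$ to a constant $\ineff(\nu)$, which is unbounded in $\nu$. In the same iterated limit,
we find the smallest inefficiency possible for estimators computed from the empirical covariances at
lags negligible compared with the range. It equals $\ineff(\nu)$ if $\nu\le3/4$, and is strictly
smaller otherwise. It equals $1$ exactly when $\nu+1/2$ is an integer, and is below $1.02$ for all
$\nu\ge1/2$. An explicit estimator attains it. We obtain the optimal constant in each dimension
$d\le3$; in the plane the best efficiency is $1-{\rm dist}(\nu,\mathbb Z)^2/(\nu+1)^2$. With noise,
the best efficiency for the range is an explicit step function of the exponent relating the largest
lag to $\delta$, threshold exponents excepted. The lower bound also holds for the sandwich variance
of nonlinear local estimating equations, at arbitrary sites of a growing domain.
\end{abstract}

\section{Introduction}

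Let $Z$ be a centered stationary Gaussian field on $\R^d$, $d\in\{1,2,3\}$, whose covariance is
$K_\vartheta(x)=\int f_\vartheta(\omega)e^{i\omega\cdot x}d\omega$ with the Mat\'ern spectral density
\[
f_\vartheta(\omega)=\frac{C_{\nu,d}\;c}{(\theta^2+|\omega|^2)^{\alpha}},\qquad
\alpha:=\nu+\frac d2,\qquad c:=\tau^2\theta^{2\nu},\qquad \vartheta:=(\log c,\log\theta).\tag{1.1}
\]
The regularity $\nu>0$ is known, and $C_{\nu,d}$ is such that $\tau^2$ is the variance. The parameter
$\theta$ is the inverse range and $c$ is the microergodic parameter. Except in Theorem~4.4, the data are
\[
y_i=Z(\delta i)+\sigma\varepsilon_i,\qquad i\in\{1,\dots,n\}^d,\tag{1.2}
\]
where $\varepsilon$ is a standard Gaussian white noise independent of $Z$ and $\sigma\ge0$ is known.
We let $n\to\infty$ first and $\delta\downarrow0$ afterwards.

For $d=1$, Girard (2016) without noise and Girard (2020) with noise studied a simple substitute for
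maximum likelihood (ML), called CGEM-EV in the noisy case. It estimates $\tau^2$ by the bias-corrected
empirical variance, and $\theta$ by matching this variance with a conditional mean of the Gibbs energy.
Girard proved that a consistent root is fully efficient for $c$ in the limit, while its inefficiency for
$\tau^2$ and for $\theta$ tends to
\[
\ineff(\nu)=\frac{\sqrt\pi}{2}\,
\frac{\Gamma(\nu+3/2)^2\,\Gamma(2\nu+1/2)}{\Gamma(\nu+1)^2\,\Gamma(2\nu+1)}.\tag{1.3}
\]
This constant is $1$ for $\nu=1/2$, in agreement with Kessler (2000). It is about $1.33$ for $\nu=3$,
and behaves like $(\pi\nu/8)^{1/2}$ for large $\nu$.

A striking feature of this method is that it estimates the range almost without using distances
comparable to the range. The empirical variance uses lag $0$, and the energy equation is governed by
high frequencies (the comment after Theorem~4.3 makes this precise). We ask how much of the loss (1.3)
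is forced by this feature. Call an estimator {\it short-lag} if it is a function of the empirical
covariances at lags $h$ with $|h|_\infty\le m$, where $m=m(\delta)$ satisfies
\[
\ell:=m\delta\to0 .
\]
The number of lags may thus tend to infinity, and the function is arbitrary.

We show that the smallest limiting inefficiency of such estimators, for the variance or the range, is
an explicit constant $\ineff^*_d(\nu)$. On the line, Girard's constant is optimal if and only if
$\nu\le3/4$. For larger $\nu$ it is improved by using empirical variances of smoothed derivatives, and
the resulting inefficiency is below $1.02$ however large $\nu$ is. The loss disappears only when
$\alpha$ is an integer, which is the Markov case. We also determine how long the lags must be in the
presence of noise, and extend the lower bound to local composite likelihoods at arbitrary sites.

At a fixed step, the efficiency of sample covariances was studied by Porat (1987) and by Kakizawa and
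Taniguchi (1994), and their optimal use is an instance of the generalized method of moments (Hansen 1982).
Stein, Chi and Welty (2004) found numerically that distant conditioning points can improve the
approximate likelihood of Vecchia (1988). On a fixed domain, composite likelihoods were analyzed by
Bachoc and Lagnoux (2020) and by Zhang, Tang and Banerjee (2021), and Castruccio (2026) gives an
efficiency theory for ML with or without noise. In that framework, for $d\le3$, the variance and the range
cannot both be estimated consistently (Zhang 2004). To our knowledge, the optimal short-lag constant
for these two parameters was not known.

Two of our tools are borrowed. The description of the functions having arbitrarily short lags is an
elementary case of the germ-field theory of Levinson and McKean (1964), used here with the {\it square}
of the spectral density as weight. Our statistics combine quadratic variations (Istas and Lang 1997)
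with pre-averaging (Jacod et al.\ 2009).

Section~2 defines the constant and states the analytic lemmas. Section~3 treats a fixed $\delta$, and
Section~4 contains the main results. Proofs not given in the text are in the Appendix.

\section{Further notations and some approximation properties of Mat\'ern spectral densities}

Inefficiencies do not depend on the units of length and amplitude. We choose these so that, at the
true parameter $\vartheta_0$, we have $\theta_0=1$ and the spectral density is
\[
f=u^\alpha,\qquad u(\omega):=(1+|\omega|^2)^{-1}.
\]
The derivatives of $\log f_\vartheta$ at $\vartheta_0$ are then $1$ and $-2\alpha u$. Norms and inner
products are those of the real space $L^2=L^2(\R^d)$, which contains $u$ because $d\le3$. We write
$\kappa:=d/2$, $\B$ for the Beta function, and $(x)_j:=x(x+1)\cdots(x+j-1)$. The letter $C$ denotes
positive constants which may change from line to line.

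Let $J$ be the largest integer strictly smaller than $\nu+d/4$, so that $|\omega|^{2j}f\in L^2$ if and
only if $j\le J$. For $0\le j,k\le J$, put $\cH_k:={\rm span}\{f,|\omega|^2f,\dots,|\omega|^{2k}f\}$ and
\[
e_j:=\frac{\big[(1-\alpha)_j\,\B(j+\kappa,\nu+1-j)\big]^2}
{j!\,(2\nu+\kappa-2j+1)_j\;\B(j+\kappa,2\nu+\kappa-2j)\;\B(\kappa,2-\kappa)},\tag{2.1}
\]
\[
E_k:=e_0+\dots+e_k,\qquad\quad \ineff^*_d(\nu):=1/E_J .\tag{2.2}
\]
Each $e_j$ is positive, since $J<\alpha$. For $j<\nu$ we also put $\beta_j:=[(\alpha-j)(\nu-j)]^{-1}$.

\head{Lemma 2.1.} {\it There are orthonormal functions $g_0,\dots,g_J$ such that $g_0,\dots,g_k$ span
$\cH_k$ for each $k$, and $\ip{g_j}{u}^2=e_j\|u\|^2$. If $j<\nu$, then
$\int g_j=\alpha^2\beta_j\ip{g_j}{u}$.}

\medskip
Thus $E_k$ is the squared cosine of the angle between $u$ and $\cH_k$.

\head{Lemma 2.2.} {\it 1) $\ineff^*_d(\nu)=1$ if and only if $\alpha$ is an integer.

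\noindent 2) $\ineff^*_1(\nu)=\ineff(\nu)$ for $\nu\le3/4$, and $\ineff^*_1(\nu)<\ineff(\nu)$ for
$\nu>3/4$. Moreover, when $d=1$, we have $1-E_J\le0.12/(\pi\alpha^3)$, and $\ineff^*_1(\nu)<1.02$ for all
$\nu\ge1/2$.

\noindent 3) $1/\ineff^*_2(\nu)=1-{\rm dist}(\nu,\mathbb Z)^2/(\nu+1)^2$.}

\medskip
For a closed symmetric set of lags $\Lambda\subset\R^d$, let $W_\Lambda$ be the closed span in $L^2$ of the
functions $f(\omega)\cos(x\cdot\omega)$, $x\in\Lambda$. Let $u_\Lambda$ be the projection of $u$ on
$W_\Lambda$, and ${\cal E}(\Lambda):=\|u_\Lambda\|^2/\|u\|^2$. We write $\Lambda_t$ for the closed ball of
center $0$ and radius $t$.

\head{Lemma 2.3.} {\it 1) Every element of $\bigcap_{t>0}W_{\Lambda_t}$ is of the form $Pf$, with $P$ an
even polynomial of degree at most $2J$. As $t\downarrow0$, ${\cal E}(\Lambda_t)\downarrow E_J$.

\noindent 2) If $\alpha$ is not an integer and $\Lambda\ne\R^d$, then ${\cal E}(\Lambda)<1$.}

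\medskip
We now turn to the grid. Let $\Pi:=[-\pi/\delta,\pi/\delta]^d$, and let
$g^\delta:=\sum_{k\in\mathbb Z^d}g(\cdot+2\pi k/\delta)$ be the aliased version of a function $g$. On $\Pi$,
the spectral density of the observations and its two logarithmic derivatives at $\vartheta_0$ are
\[
F:=f^\delta+\eta,\qquad a:=\frac{f^\delta}{F},\qquad s:=-2\alpha\,\frac{(uf)^\delta}{F},
\qquad{\rm where}\quad\eta:=\sigma^2\Big(\frac{\delta}{2\pi}\Big)^d .\tag{2.3}
\]
We extend $F$, $a$ and $s$ by $0$ outside $\Pi$. The function $a$ is the filter $a_0$ of Girard (2020).
Let $V_m$ be the space of the functions $\phi F$ with
\[
\phi(\omega)=\sum_{h\in\mathbb Z^d,\ |h|_\infty\le m}w_h\,e^{i\delta h\cdot\omega},
\qquad w_h=w_{-h}\in\R .\tag{2.4}
\]
Since $\phi$ is periodic and $F^2\ge(f^2)^\delta+\eta^2$ on $\Pi$, every $v=\phi F$ satisfies
\[
\ip va=\int_{\R^d}\phi f,\qquad \ip vs=-2\alpha\ip{\phi f}{u},\qquad
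\|v\|^2\ge\|\phi f\|^2+\eta^2\int_\Pi\phi^2 .\tag{2.5}
\]

We shall estimate $p^T\vartheta$ for a nonzero $p=(p_1,p_2)$. The choices $(1,-2\nu)$, $(0,1)$ and $(1,0)$
give $\log\tau^2$, $\log\theta$ and $\log c$. For a subspace $V$ of $L^2$, with $\inf\emptyset=\infty$, define
\[
\vv(V,p):=\inf\big\{\|v\|^2:\ v\in V,\ \ip va=p_1,\ \ip vs=p_2\big\},\qquad
I_\delta(V,p):=\frac{\vv(V,p)}{\vv(L^2,p)} .\tag{2.6}
\]

\head{Lemma 2.4.} {\it As $\delta\downarrow0$, we have $s\to-2\alpha u$ in $L^2$, $\|a\|\to\infty$ and
$\ip as=o(\|a\|)$. Consequently
\[
\vv(L^2,p)\to\frac{p_2^2}{4\alpha^2\|u\|^2},\qquad\quad \vv(L^2,(1,0))\sim\|a\|^{-2}.
\]}

Our estimator uses $J+2$ particular elements of $V_m$. For $m\ge J+1$, let
$m_1:=\lfloor(m+1)/(J+2)\rfloor$ and
\[
D(\omega):=\sum_{i=1}^d\frac{4}{\delta^2}\sin^2\frac{\delta\omega_i}{2},\qquad
M(\omega):=\prod_{i=1}^d\Big(\frac{\sin(m_1\delta\omega_i/2)}{m_1\sin(\delta\omega_i/2)}\Big)^2,\qquad
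\phi_j:=D^jM^{J+2}.\tag{2.7}
\]
For $0\le j\le J+1$, the degree of $\phi_j$ in each coordinate is at most $J+1+(J+2)(m_1-1)\le m$.
Hence $v_j:=\phi_jF$ belongs to $V_m$. Let $U_m:={\rm span}\{v_0,\dots,v_{J+1}\}$.

\head{Lemma 2.5.} {\it Suppose that $m\ge J+1$, $\ell=m\delta\to0$, and $\eta=O(\ell^{2\rho+\kappa})$ for
some $\rho>0$. Let $j\le J$ be such that $j<\rho$. As $\delta\downarrow0$:

\noindent 1) $v_j\to|\omega|^{2j}f$ in $L^2$, and, if $j<\nu$, $\ip{v_j}{a}\to\int|\omega|^{2j}f$;

\noindent 2) if $\rho>\nu$, then $z:=v_{J+1}/\ip{v_{J+1}}{a}$ satisfies $\|z\|\to0$ and
$\ip{v_j}{a}\,\|z\|\to0$.}

\section{Consistency and optimal use of the empirical covariances}

In this section $\delta$ and $m\ge1$ are fixed, and $T:=(n\delta)^d$ is the observed volume. Let $\hat K_h$
be the average of $y_iy_{i+h}$ over the available pairs. To $\phi$ in (2.4) we associate the statistic
$Q_\phi:=\sum_hw_h\hat K_h$. With $v=\phi F$, the gradient of $\E_\vartheta Q_\phi$ at $\vartheta_0$ is
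$(\ip va,\ip vs)$, and Bartlett's formula reads
\[
T\,\Var\,Q_\phi\to2(2\pi)^d\|v\|^2\qquad{\rm as}\ n\to\infty.\tag{3.1}
\]
The limiting Fisher information per unit volume is the Gram matrix of $(a,s)$ divided by $2(2\pi)^d$
(Whittle's formula; see Guyon 1982). The corresponding variance for $p^T\vartheta$ is
$2(2\pi)^d\,\vv(L^2,p)$. This is our ML benchmark; for $d=1$ it is (4.3) of Girard (2020).

Let $Q$ be the vector of statistics associated with linearly independent functions $\phi$ of the form
(2.4), and let $V\subset V_m$ be the span of the corresponding $\phi F$. Denote by $\bar Q(\vartheta)$ the
mean of $Q$, by $H(\vartheta)$ the Jacobian of $\bar Q$, and by $\Sigma(\vartheta)$ the limit of $T\,\Var\,Q$.
Let $\tilde\vartheta$ be the pilot estimate which matches $\hat K_h$ with its mean at $h=0$ and at one lag
of length one (it is arbitrary if no match exists). We use the one-step moment estimator
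\[
\hat\vartheta:=\tilde\vartheta+(H^T\Sigma^{-1}H)^{-1}H^T\Sigma^{-1}\big(Q-\bar Q(\tilde\vartheta)\big),
\tag{3.2}
\]
with $H$ and $\Sigma$ evaluated at $\tilde\vartheta$. The following result is of a classical kind. We
include a proof because Part~1 assumes no smoothness of the estimator.

\head{Theorem 3.1.} {\it 1) If $\hat\psi_n$ is any measurable function of
$(\hat K_h)_{|h|_\infty\le m}$, then
\[
\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\vartheta-\vartheta_0|\le R/\sqrt T}
T\,\E_\vartheta(\hat\psi_n-p^T\vartheta)^2\ \ge\ 2(2\pi)^d\,\vv(V_m,p).
\]
2) If $H(\vartheta_0)$ has rank $2$, then (3.2) is consistent, and $\sqrt T\,p^T(\hat\vartheta-\vartheta_0)$
converges in law to $N\big(0,\,2(2\pi)^d\,\vv(V,p)\big)$.}

\medskip
So $I_\delta(V_m,p)$ is the best large-$n$ inefficiency available from the lags up to $m$, and
$I_\delta(U_m,p)$ is the inefficiency of (3.2) based on $\phi_0,\dots,\phi_{J+1}$. As in Girard (2020), the
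large-$n$ mean squared error of an asymptotically normal estimator refers to its limit law.

\head{Remark 3.2.} Apply to the data, $J+2$ times, a moving average of width $m_1$ in each coordinate. Then
take all partial difference quotients of order $j$, and add their empirical mean squares. The result has
the same mean as $Q_{\phi_j}$, and differs from it by edge terms of variance $O(n^{-d-1})$. It can therefore
replace $Q_{\phi_j}$ in (3.2). With running sums, these $J+2$ numbers cost $O(n^d)$ operations whatever $m$ is.

\section{Smallest mean squared error inefficiencies for the variance, range and microergodic parameters}

We begin with the variance and the range, for which $p_2\ne0$.

\head{Theorem 4.1.} {\it Let $d\le3$, $\nu>0$ and $p_2\ne0$, and let $\ell=m\delta\to0$ as $\delta\downarrow0$.

\noindent 1) For every $\sigma\ge0$,
\[
\liminf_{\delta\downarrow0}I_\delta(V_m,p)\ \ge\ \ineff^*_d(\nu).
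\]
2) Suppose either that $\sigma=0$ and $m\ge J+1$, or that $\sigma>0$ and
$\liminf\ell\,\delta^{-d/(2\nu+d)}>0$. Then the rank condition of Theorem~3.1 holds for $U_m$ and $V_m$ when
$\delta$ is small, and both $I_\delta(U_m,p)$ and $I_\delta(V_m,p)$ tend to $\ineff^*_d(\nu)$.}

\head{Proof:} 1) Let $v=\phi F\in V_m$ satisfy $\ip vs=p_2$, and let $\Lambda$ be the ball of radius
$\ell\sqrt d$. Since $\phi f\in W_\Lambda$, (2.5) gives
\[
|p_2|=2\alpha|\ip{\phi f}{u_\Lambda}|\le2\alpha\|v\|\,\|u\|\,{\cal E}(\Lambda)^{1/2}.
\]
Lemmas 2.3 and 2.4 give the claim.

2) In both cases Lemma~2.5 applies with $\rho=\nu+d/4$, for which $2\rho+\kappa=2\alpha$. This $\rho$ exceeds
$J$ and $\nu$. So, for $j\le J$, the element $v_j-\ip{v_j}{a}z$ of $U_m$ is orthogonal to $a$ and tends to
$|\omega|^{2j}f$. A fixed linear combination $\bar v$ of these elements tends to the projection $\bar u$ of $u$
on $\cH_J$. Put
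\[
v:=p_1z+\frac{p_2-p_1\ip zs}{\ip{\bar v}{s}}\;\bar v .
\]
The denominator tends to $-2\alpha\|\bar u\|^2\ne0$. Hence, for small $\delta$, $v$ satisfies both constraints
of (2.6) whatever $p$ is, which is the rank condition. Moreover
$\|v\|^2\to p_2^2/(4\alpha^2\|\bar u\|^2)$, and $\|\bar u\|^2=E_J\|u\|^2$. We conclude by Lemma~2.4, Part~1 and
$U_m\subset V_m$. \hfill$\square$

\medskip
The proof of Part~1 does not use the constraint $\ip va=p_1$, so knowing $c$ would not lower the bound.
By Lemma~2.2, no short-lag estimator improves on (1.3) when $\nu\le3/4$, and (3.2) improves on it for every
$\nu>3/4$. Here are some values.

\begin{center}
\begin{tabular}{l|ccccccc}
$\nu$ & $1/4$ & $1/2$ & $3/4$ & $1$ & $3/2$ & $2$ & $3$\\ \hline
$\ineff(\nu)$ & 1.028 & 1 & 1.013 & 1.041 & 1.111 & 1.186 & 1.332\\
$\ineff^*_1(\nu)$ & 1.028 & 1 & 1.013 & 1.009 & 1 & 1.002 & 1.001\\
$\ineff^*_2(\nu)$ & $25/24$ & $9/8$ & $49/48$ & 1 & $25/24$ & 1 & 1
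\end{tabular}
\end{center}

The improvement starts at $\nu=3/4$, although $Z$ is differentiable only for $\nu>1$. For $3/4<\nu\le1$ the
mean of $Q_{\phi_1}$ diverges as $\delta\downarrow0$, but its asymptotic variance stays bounded. The divergent
part depends only on $c$, and Part~2 of Lemma~2.5 says that $Q_{\phi_2}$ estimates $c$ well enough to remove it.

With noise and shorter lags than in Part~2, the terms $e_j$ become available one at a time.

\head{Theorem 4.2.} {\it Let $d\le3$, $\sigma>0$, and $\ell\asymp\delta^\gamma$ with $0<\gamma<1$. Suppose that
$\rho:=d/(2\gamma)-d/4$ is neither an integer nor equal to $\nu$, and put $k:=\min(J,\lfloor\rho\rfloor)$.
As $\delta\downarrow0$, the best efficiency for the range satisfies
\[
\frac{1}{I_\delta(V_m,(0,1))}\ \to\
\begin{cases}
E_k & \text{if }\rho>\nu,\\[4pt]
E_k-\Big(\sum_{j\le k}e_j\beta_j\Big)^2\Big/\sum_{j\le k}e_j\beta_j^2 & \text{if }\rho<\nu .
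\end{cases}
\]
In particular, the limit is $0$ exactly when $\rho<\min(1,\nu)$.}

\medskip
For example, if $d=1$ and $\nu=5/2$, then $(e_0,e_1,e_2)=(50/63,\,8/45,\,1/35)$. As $\gamma$ decreases through
$2/5$, $2/9$ and $2/11$, the best limiting inefficiency takes the successive values $\infty$, $6$, $3/2$ and $1$.
The term subtracted when $\rho<\nu$ arises because the noise then hides the irregular term of the covariance,
which identifies $c$.

Full efficiency for the microergodic parameter also has a sharp threshold.

\head{Theorem 4.3.} {\it Let $d\le3$ and $\sigma>0$. As $\delta\downarrow0$, the following are equivalent:
\[
{\rm(i)}\ \ I_\delta(V_m,(1,0))\to1;\qquad
{\rm(ii)}\ \ {\rm dist}(a,V_m)=o(\|a\|);\qquad
{\rm(iii)}\ \ \ell\,\delta^{-d/(2\nu+d)}\to\infty .
\]}

In our notation, the two CGEM-EV equations correspond to $F$ (the empirical variance) and to $a$ (the likelihood
score for the variance). Although $a$ itself need not belong to $V_m$, (ii) shows that CGEM-EV is asymptotically a
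short-lag method. Moreover, for $\delta^{d/(2\nu+d)}\ll\ell\ll1$, the estimator (3.2) based on all of $V_m$
is fully efficient for $c$ and attains $\ineff^*_d(\nu)$ for $\tau^2$ and $\theta$. On the line it thus does at
least as well as CGEM-EV, in the limit, for the three parameters at once.

Finally, the lower bound needs neither a grid, nor quadratic statistics, nor an order between the limits.
Let ${\cal D}\subset\R^d$ be a compact set of positive volume, and let $T:=L^d|{\cal D}|$. Suppose that we observe
$Z(x_i)+\epsilon_i$ at finitely many arbitrary sites $x_i\in L{\cal D}$. The vector of errors is independent of
$Z$ and has any law not depending on $\vartheta$. Call a statistic {\it $\Lambda$-local} if it is a finite sum of
terms, square integrable under $\vartheta_0$, each depending only on a group of observations whose sites have all
their differences in $\Lambda$. Put ${\cal I}:=2\alpha^2\|u\|^2/(2\pi)^d$. By Lemma~2.4, $p_2^2/{\cal I}$ is the
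small-$\delta$ limit of the ML benchmark.

\head{Theorem 4.4.} {\it Let $d\le3$. There is a function $\zeta(L)$, depending only on $\nu$ and ${\cal D}$ and
tending to $0$ as $L\to\infty$, such that, for all sites, errors, closed symmetric sets $\Lambda$ and
$\Lambda$-local statistics $G$, we have at $\vartheta_0$
\[
\Big(\frac{\partial\,\E_\vartheta G}{\partial\log\theta}\Big)^2\ \le\
(1+\zeta(L))\;T\,{\cal I}\;{\cal E}(\Lambda)\;\Var\,G .\tag{4.1}
\]}

\head{Remark 4.5.} Let $\Psi(\vartheta)$ be an unbiased estimating function with two $\Lambda$-local components,
and suppose that the Jacobian $H$ of $\vartheta\mapsto\E_\vartheta\Psi(\vartheta_0)$ is invertible at
$\vartheta_0$. The sandwich variance of $\Psi$ for $p^T\vartheta$ is the variance of
$G=p^TH^{-1}\Psi(\vartheta_0)$, and the left side of (4.1) is then $p_2^2$. Let $p_2\ne0$ and $L\to\infty$.
Lemma~2.3 has two consequences.

First, if the largest diameter of the groups tends to $0$, at any rate, the sandwich variance is at least
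$(\ineff^*_d(\nu)-o(1))\,p_2^2/(T{\cal I})$. This covers pairwise, block and nearest-neighbour Vecchia likelihoods
of the observations, as long as all their groups shrink.

Second, if $\alpha$ is not an integer and $\Lambda\ne\R^d$ is fixed, the ratio of the sandwich variance to
$p_2^2/(T{\cal I})$ has a lower limit greater than $1$. Omitting one fixed nonempty open symmetric set of lags,
however remote, rules out full efficiency.

\section{Discussion}

Girard's constant factors as
\[
\ineff(\nu)=\ineff^*_1(\nu)\times(E_J/e_0).
\]
Every short-lag method pays the first factor. The second comes from using the variance of $Z$ without those of its
derivatives. It accounts for the growth of $\ineff(\nu)$ with $\nu$, and it can be removed with statistics
computable in linear time. On the line, for $\nu\ge1/2$, long lags can then gain less than 2\% in the limit. In the
plane the worst case is the exponential covariance, for which short lags lose exactly one ninth of the information.

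Our attainment results concern grids, known $\nu$ and $\sigma$, and the iterated limit. We give no rate in
$\delta$ or $\ell$, so the table should not be read as a finite-sample comparison. The pilot in (3.2) was chosen
for simplicity, and would be poor in practice with noisy data on a fine grid. Theorem~4.2 leaves the threshold
exponents open. Theorem~4.4 gives no short-lag bound for methods which use long lags indirectly, such as tapered
likelihoods (through a matrix inverse) or Vecchia likelihoods with multiscale conditioning sets.

\bigskip
\noindent{\bf REFERENCES}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bachoc, F., Lagnoux, A., 2020. Fixed-domain asymptotic properties of maximum composite likelihood estimators for
Gaussian processes. J. Statist. Plann. Inference 209, 62--75.

Castruccio, S., 2026. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory.
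arXiv:2612.19977.

Girard, D.A., 2016. Asymptotic near-efficiency of the ``Gibbs-energy and empirical-variance'' estimating functions
for fitting Mat\'ern models -- I: Densely sampled processes. Statist. Probab. Lett. 110, 191--197.

Girard, D.A., 2020. Asymptotic near-efficiency of the ``Gibbs-energy (GE) and empirical-variance'' estimating
functions for fitting Mat\'ern models -- II: Accounting for measurement errors via ``conditional GE mean''.
Statist. Probab. Lett.; arXiv:0909.1046.

Guyon, X., 1982. Parameter estimation for a stationary process on a $d$-dimensional lattice. Biometrika 69, 95--105.

Hansen, L.P., 1982. Large sample properties of generalized method of moments estimators. Econometrica 50, 1029--1054.

Istas, J., Lang, G., 1997. Quadratic variations and estimation of the local H\"older index of a Gaussian process.
Ann. Inst. H. Poincar\'e Probab. Statist. 33, 407--436.

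Jacod, J., Li, Y., Mykland, P.A., Podolskij, M., Vetter, M., 2009. Microstructure noise in the continuous case: the
pre-averaging approach. Stochastic Process. Appl. 119, 2249--2276.

Kakizawa, Y., Taniguchi, M., 1994. Asymptotic efficiency of the sample covariances in a Gaussian stationary process.
J. Time Ser. Anal. 15, 303--311.

Kessler, M., 2000. Simple and explicit estimating functions for a discretely observed diffusion process.
Scand. J. Statist. 27, 65--82.

Levinson, N., McKean, H.P., 1964. Weighted trigonometrical approximation on $R^1$ with application to the germ field
of a stationary Gaussian noise. Acta Math. 112, 99--143.

Porat, B., 1987. Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average
processes. J. Time Ser. Anal. 8, 205--220.

Stein, M.L., Chi, Z., Welty, L.J., 2004. Approximating likelihoods for large spatial data sets.
J. R. Stat. Soc. B 66, 275--296.

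Vecchia, A.V., 1988. Estimation and model identification for continuous spatial processes.
J. R. Stat. Soc. B 50, 297--312.

Watson, G.N., 1959. A note on Gamma functions. Edinburgh Math. Notes 42, 7--9.

Zhang, H., 2004. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics.
J. Amer. Statist. Assoc. 99, 250--261.

Zhang, L., Tang, W., Banerjee, S., 2021. Fixed-domain asymptotics under Vecchia's approximation of spatial process
likelihoods. arXiv:2101.08861.

}

\bigskip
\noindent{\large\bf APPENDIX}

\head{Proof of Lemma 2.1.} For radial functions and $t=|\omega|^2$, Lebesgue measure is a constant multiple of
$t^{\kappa-1}dt$. The constant cancels in the statements, and we omit it. Then $\|u\|^2=\B(\kappa,2-\kappa)$.
Put $A:=2\nu+\kappa$, so that $2J<A$, and $w(t):=t^{\kappa-1}(1+t)^{-2\alpha}$. The Rodrigues formula
\[
P_j:=w^{-1}\frac{d^j}{dt^j}\big[t^j(1+t)^jw\big],\qquad j\le J,
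\]
defines the classical Romanovski polynomials; $P_j$ has degree $j$ and leading coefficient $(-1)^j(A-2j+1)_j$.
For real $q<A-j$, we integrate by parts $j$ times. The boundary terms are $O(t^\kappa)$ at $0$ and
$O(t^{q+j-A})$ at infinity, so
\[
\int_0^\infty P_j\,(1+t)^q\,w\,dt=(-q)_j\,\B(j+\kappa,A-q-j).
\]
The values $q=0,\dots,j-1$ show that the functions $P_jf$ are orthogonal. The values $q=j$, $q=\alpha-1$ and,
when $j<\nu$, $q=\alpha$ give respectively
\begin{gather*}
\|P_jf\|^2=j!\,(A-2j+1)_j\,\B(j+\kappa,A-2j),\\
\ip{P_jf}{u}=(1-\alpha)_j\,\B(j+\kappa,\nu+1-j),\qquad \int P_jf=(-\alpha)_j\,\B(j+\kappa,\nu-j).
\end{gather*}
The third quantity is $\alpha^2\beta_j$ times the second. Take $g_j:=P_jf/\|P_jf\|$. \hfill$\square$

\head{Proof of Lemma 2.2.} We first express $1-E_J$ as a series. Put
$r:=\alpha-J-1\in(\kappa/2-1,\kappa/2]$, and use $u\in(0,1)$ as the variable. The radial measure becomes
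$u^{-\kappa-1}(1-u)^{\kappa-1}du$, and $\cH_J$ consists of $u^{r+1}$ times the polynomials in $u$ of degree at
most $J$. So the distance from $u$ to $\cH_J$ is the distance from $u^{-r}$ to these polynomials, for the
integrable weight $\varpi:=u^{2r+1-\kappa}(1-u)^{\kappa-1}$.

The Jacobi polynomials $R_i:=\varpi^{-1}(d/du)^i[u^i(1-u)^i\varpi]$ form an orthogonal basis for this weight.
Their leading coefficients are $(-1)^i(i+2r+1)_i$, and integration by parts gives
\[
\int_0^1R_i\,u^{-r}\varpi=(r)_i\,\B(r+2-\kappa,i+\kappa),\qquad
\int_0^1R_i^2\,\varpi=i!\,(i+2r+1)_i\,\B(i+2r+2-\kappa,i+\kappa).
\]
By Parseval's identity, with $1/\Gamma(0)=0$,
\[
1-E_J=\frac{\Gamma(r+2-\kappa)^2}{\Gamma(r)^2\,\Gamma(\kappa)\Gamma(2-\kappa)}
\sum_{i>J}\frac{2i+2r+1}{(i+r)^2(i+r+1)^2}\;
\frac{\Gamma(i+\kappa)\,\Gamma(i+2r+1)}{\Gamma(i+1)\,\Gamma(i+2r+2-\kappa)} .\tag{A.1}
\]
All the terms of the sum are positive. So (A.1) vanishes if and only if $r=0$, which proves Part~1. For $d=2$ the
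sum telescopes, and (A.1) equals $r^2/\alpha^2$ with $r=\nu-J\in(-1/2,1/2]$. This is Part~3.

Let $d=1$. Then $1/e_0$ is (1.3), and $J=0$ if and only if $\nu\le3/4$. Since $e_1>0$ when $J\ge1$, the
comparison with $\ineff(\nu)$ follows. For the bounds we use the inequality of Watson (1959):
$\Gamma(y+1/2)/\Gamma(y+1)\le(y+1/4)^{-1/2}$ for $y>0$. With $x:=i+r$, it bounds the last fraction of (A.1) by
\[
[(i+1/4)(i+2r+3/4)]^{-1/2}=[(x+1/2)^2-(r+1/4)^2]^{-1/2}\le[x(x+1)]^{-1/2}.
\]
Next, $(2x+1)[x(x+1)]^{-5/2}\le\frac23[x^{-3}-(x+1)^{-3}]$; with $y=x(x+1)$, this is
$4y^2+y\le(2y+2/3)^2$. The sum in (A.1) starts at $x=\alpha$, so it is at most $\frac23\alpha^{-3}$.
Watson's inequality at $y=r+1$ now yields
\[
1-E_J\le\frac{4}{3\pi\alpha^3}\;\frac{r^2(r+1)^2}{r+5/4},\qquad -\frac34<r\le\frac14 .\tag{A.2}
\]
The last fraction is at most $0.09$. Indeed, it is at most $5/64$ on $[0,1/4]$ and at most $(1/16)/0.7$ on
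$[-0.55,0]$. On $[-0.75,-0.55]$ its numerator is concave, hence below its tangent at $-0.6$, which is
$0.096(r+1.2)\le0.09(r+1.25)$.

Thus $1-E_J\le0.12/(\pi\alpha^3)$, which is less than $1/51$ for $\nu\ge3/4$. For $1/2\le\nu\le3/4$ we have
$\alpha=r+1$ and $0\le r\le1/4$, so (A.2) is at most $\frac{4}{3\pi}\cdot\frac15\cdot\frac16<1/51$.
In both cases $1/E_J<51/50$. \hfill$\square$

\head{Proof of Lemma 2.3.} Since $1/f$ has polynomial growth, the map $v\mapsto v/f$ is continuous from $L^2$ to
the tempered distributions. Hence, for $v\in W_\Lambda$, the Fourier transform of $v/f$ is supported in $\Lambda$.

1) Let $W_0:=\bigcap_tW_{\Lambda_t}$. For $v\in W_0$ this support is contained in $\{0\}$, so $v/f$ is a
polynomial $P$. It is even because $v$ is. The condition $Pf\in L^2$ forces $\deg P<2\nu+\kappa$, hence
$\deg P\le2J$. Conversely $\cH_J\subset W_0$: for $j\le J$, the function $D^jf$ has lags in $\Lambda_{j\delta}$ and
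tends to $|\omega|^{2j}f$ as $\delta\downarrow0$, by dominated convergence.

The projections of $u$ on the decreasing spaces $W_{\Lambda_t}$ converge to its projection on $W_0$. This
projection is radial, because $u$ and $W_0$ are invariant under the orthogonal group. It therefore lies in
$\cH_J$, and Lemma~2.1 gives its norm.

2) If ${\cal E}(\Lambda)=1$, then $u\in W_\Lambda$, so the Fourier transform of $u/f=(1+|\omega|^2)^{\alpha-1}$ is
supported in $\Lambda$. Away from the origin, this transform is the Bessel kernel: a nonzero constant times
$|x|^{1-\alpha-\kappa}{\cal K}_{\alpha+\kappa-1}(|x|)/\Gamma(1-\alpha)$, where ${\cal K}$ is the modified Bessel
function of the second kind. It vanishes nowhere when $\alpha$ is not an integer. Thus $\Lambda=\R^d$.
\hfill$\square$

\head{Proof of Lemma 2.4.} For $\omega\in\Pi$ and $k\in\mathbb Z^d$ we have
$|\omega+2\pi k/\delta|\ge\max(|\omega|,\pi|k|/\delta)$. Since $2\alpha>d$, it follows that, on $\Pi$ and for
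$\delta\le1$,
\[
0\le f^\delta-f\le C\delta^{2\alpha},\qquad f^\delta\le Cf,\qquad uf\le(uf)^\delta\le uf^\delta .\tag{A.3}
\]
So $a\to1$ and $s\to-2\alpha u$ pointwise, with $0\le a\le1$ and $|s|\le2\alpha u$. This gives the first two
claims. The unit vectors $a/\|a\|$ tend to $0$ uniformly, hence weakly, which gives the third. Finally,
$\vv(L^2,p)$ is the quadratic form at $p$ of the inverse Gram matrix of $(a,s)$, and the cosine between $a$ and
$s$ tends to $0$. \hfill$\square$

\head{Proof of Lemma 2.5.} We have $m/C\le m_1\le m$. Hence, on $\Pi$,
\[
\frac{4}{\pi^2}|\omega|^2\le D\le|\omega|^2,\qquad M\le C(1+\ell|\omega|)^{-2},\qquad
M\ge1/C\ \ {\rm if}\ |\omega|\le1/\ell .
\]
For the upper bound on $M$, keep the factor with the largest $|\omega_i|$ and bound the others by $1$. Also
$D\to|\omega|^2$ and $M\to1$ pointwise. For $i\le J+1$, since $4(J+2-i)>d$, the noise part of $v_i$ satisfies
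\[
\eta\Big(\int_\Pi\phi_i^2\Big)^{1/2}\le C\eta\,\ell^{-2i-\kappa}\le C\ell^{2(\rho-i)} .\tag{A.4}
\]
Part~1 follows from (A.3), (A.4) and dominated convergence, because $\ip{v_j}{a}=\int_\Pi\phi_jf^\delta$.

For Part~2, put $q:=2(J+1-\nu)$, so that $q\ge\kappa$ by the definition of $J$. Integration over
$1/(2\ell)\le|\omega|\le1/\ell$ gives $\ip{v_{J+1}}{a}\ge\ell^{-q}/C$. In polar coordinates,
\[
\int_\Pi(\phi_{J+1}f^\delta)^2\le C+C\int_1^\infty\frac{t^{2(q-\kappa)-1}\,dt}{(1+\ell t)^{4(J+2)}}
\le C\ell^{-2(q-\kappa)}\log(1/\ell).
\]
Together with (A.4), this gives
\[
\|z\|\le C\big(\ell^{\kappa}\log(1/\ell)+\ell^{2(\rho-\nu)}\big)\to0 .
\]
If $j<\nu$, then $\ip{v_j}{a}$ is bounded and we are done. If $j\ge\nu$, the same calculation gives
$\ip{v_j}{a}\le C\ell^{-2(j-\nu)}\log(1/\ell)$. The product $\ip{v_j}{a}\|z\|$ then tends to $0$, because
$2(j-\nu)<\kappa$ and $j<\rho$. \hfill$\square$

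\head{Proof of Theorem 3.1.} Put $N:=n^d$ and $S_n:=\sqrt T(Q-\bar Q(\vartheta_0))$, and let $H$ and $\Sigma$ be
evaluated at $\vartheta_0$. By (3.1) and linear independence, $\Sigma$ is nonsingular. We first show that, under
$\vartheta_0+t/\sqrt T$ with $t$ fixed, the law of $S_n$ tends to $N(Ht,\Sigma)$ in total variation.

The mean and variance of $S_n$ tend to $Ht$ and $\Sigma$. For a vector $\xi$, the variable $\xi^T(S_n-\E S_n)$ has
the law of $\sum_k\lambda_k(X_k^2-1)$, with $X_k$ independent and standard normal. The spectral density being
bounded, $4\lambda_k^2\le C|\xi|^2/N$. This gives convergence in law. For large $n$ we also have
$\sum_k\lambda_k^2\ge|\xi|^2/C$ for all $\xi$. By concavity of the logarithm, the modulus of the characteristic
function satisfies
\[
\prod_k(1+4\lambda_k^2)^{-1/4}\le(1+C|\xi|^2/N)^{-N/C'} .
\]
The right side decreases with $N$ and is integrable in $\xi$ for large $N$. So the densities converge, by Fourier
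inversion and dominated convergence, and Scheff\'e's lemma gives convergence in total variation.

1) Take for $Q$ the $\hat K_h$, one for each pair $\pm h$. Fix a prior on $t$ with bounded support. Clipping
$\sqrt T(\hat\psi_n-p^T\vartheta_0)$ to a bounded interval containing the possible values of $p^Tt$ can only reduce
its risk, and makes the loss bounded. By the convergence just proved, the left side of Part~1 is at least the Bayes
risk for $p^Tt$ in the model $N(Ht,\Sigma)$. The supremum of these Bayes risks is the minimax risk of this Gaussian
linear model, which is the Gauss--Markov variance $\inf\{\xi^T\Sigma\xi:H^T\xi=p\}$. By (3.1), it equals
$2(2\pi)^d\vv(V_m,p)$.

2) The correlation at distance $\delta$ is proportional to $x^\nu{\cal K}_\nu(x)$ with $x=\theta\delta$, whose
derivative $-x^\nu{\cal K}_{\nu-1}(x)$ is negative. So $\tilde\vartheta-\vartheta_0=O_P(T^{-1/2})$ by the delta
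method. Expanding $\bar Q$ in (3.2) gives
$\sqrt T(\hat\vartheta-\vartheta_0)=(H^T\Sigma^{-1}H)^{-1}H^T\Sigma^{-1}S_n+o_P(1)$. The limiting variance in the
direction $p$ is again the Gauss--Markov variance, now equal to $2(2\pi)^d\vv(V,p)$. \hfill$\square$

\head{Proof of Theorem 4.2.} Here $\eta\asymp\ell^{2\rho+\kappa}$ and $m\to\infty$. Let $\cH:=\cH_k$ if $\rho>\nu$,
and $\cH:=\{v\in\cH_k:\int v=0\}$ if $\rho<\nu$. Let $\bar u$ be the projection of $u$ on $\cH$. By Lemma~2.1, the
stated limit is $\|\bar u\|^2/\|u\|^2$. Since the $\beta_j$ are distinct, it is $0$ only if $k=0$ and $\rho<\nu$.
By Lemma~2.4 we must show that
\[
\vv(V_m,(0,1))\to(2\alpha\|\bar u\|)^{-2}.
\]

{\it Upper bound.} If $\rho>\nu$, repeat the proof of Part~2 of Theorem~4.1 with $\cH_k$ in place of $\cH_J$.
If $\rho<\nu$ and $k\ge1$, minimize over the span of $v_0,\dots,v_k$. By Lemmas 2.4 and 2.5, the Gram matrix of
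these vectors and the two linear constraints converge to those of the problem
\[
\min\Big\{\|v\|^2:\ v\in\cH_k,\ \int v=0,\ -2\alpha\ip vu=1\Big\}.
\]
The limiting constraints are independent because $\beta_0\ne\beta_1$, so the minima converge. If $\rho<\nu$ and
$k=0$, there is nothing to prove.

{\it Lower bound.} Consider a sequence $\delta\downarrow0$ and elements $\phi_\delta F\in V_m$ which satisfy the
constraints and whose norms have a finite limit. By (2.5), along a subsequence, $\phi_\delta f$ converges weakly to
some $v$. The norm of $v$ is at most that limit, and $-2\alpha\ip vu=1$. Each $W_{\Lambda_t}$ is weakly closed, so
Lemma~2.3 gives $v=Pf$, with $P$ even and $\deg P\le2J$.

Let $\mu_\delta$ be the signed measure with mass $w_h$ at $\delta h$, where the $w_h$ are the coefficients of
$\phi_\delta$. Since $\phi_\delta\to P$ as tempered distributions and the supports of the $\mu_\delta$ shrink to
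$0$, we have
\[
\mu_\delta(g)\to\big(P(-i\partial)g\big)(0)\qquad\text{for every smooth }g.\tag{A.5}
\]
On the other hand, the Cauchy--Schwarz inequality, Parseval's identity and (2.5) give
\[
\sum_h|w_h|\le C\ell^\kappa\Big(\int_\Pi\phi_\delta^2\Big)^{1/2}\le C\ell^\kappa/\eta\le C\ell^{-2\rho}.
\]
Therefore
\[
\mu_\delta(g)\to0\qquad\text{whenever }|g(x)|\le C|x|^q\text{ with }q>2\rho .\tag{A.6}
\]
Comparing (A.5) and (A.6) on monomials shows that $\deg P\le2\rho$, hence $\deg P\le2k$.

If $\rho<\nu$, choose $q$ with $2\rho<q<\min(2\nu,2k+2)$. Then $\int|\omega|^qf<\infty$, and $\cos y$ differs from
its Taylor polynomial of degree $2k$ by at most $C|y|^q$ on $\R$. So $K:=K_{\vartheta_0}$ differs from its Taylor
polynomial of degree $2k$ by at most $C|x|^q$. Apply (A.5) to this polynomial and (A.6) to the remainder. With
(2.5), we obtain
\[
0=\int\phi_\delta f=\mu_\delta(K)\to\int Pf .
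\]

Finally, average $v$ over the orthogonal group. This preserves $\ip vu$, and also $\int v$ when $\rho<\nu$, and it
does not increase the norm. The average lies in $\cH$. Hence $1\le2\alpha\|v\|\,\|\bar u\|$, which is the lower
bound. If $\bar u=0$, it shows that no such sequence exists, so that $\vv(V_m,(0,1))\to\infty$. \hfill$\square$

\head{Proof of Theorem 4.3.} If (i) holds, the minimizer $v$ in (2.6) has $\ip va=1$ and, by Lemma~2.4,
$\|v\|\,\|a\|\to1$. The angle between $v$ and $a$ tends to $0$, which is (ii). Conversely, let $v\in V_m$ satisfy
$\|v-a\|=o(\|a\|)$. Then $\ip vs=o(\|a\|)$. The element $F$ of $V_m$ has bounded norm, and
$\ip Fs=-2\alpha\ip fu$ is a nonzero constant. Subtracting from $v$ a multiple $o(\|a\|)$ of $F$, we may thus
assume that $\ip vs=0$. Then $v/\ip va$ proves (i).

To compare (ii) and (iii), put $\Omega:=\eta^{-1/(2\alpha)}$. Then $\Omega\to\infty$, $\delta\Omega\to0$, and (iii)
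means $\ell\Omega\to\infty$. By (A.3), for $x\ne0$ with $\Omega x\in\Pi$, the ratio $f^\delta(\Omega x)/\eta$ tends to
$|x|^{-2\alpha}$ and is at most $C|x|^{-2\alpha}$. Hence $a(\Omega\,\cdot)\to\bar a:=(1+|x|^{2\alpha})^{-1}$
in $L^2$. So (ii) means that $v(\Omega\,\cdot)\to\bar a$ in $L^2$ for suitable $v\in V_m$.

Assume (iii). Fix an integer $q\ge\alpha$ and a real even Schwartz function $\psi$ whose Fourier transform has
compact support. Put
\[
\phi:=\eta^{-1}(D/\Omega^2)^q\,[\psi(\cdot/\Omega)]^\delta .
\]
By Poisson summation, $\phi$ is a trigonometric polynomial of degree at most $q+C/(\delta\Omega)$, which is at most
$m$ for small $\delta$. For $\Omega x\in\Pi$, the last factor, evaluated at $\Omega x$, tends to $\psi(x)$ and
decreases faster than any power of $|x|$, uniformly in $\delta$. By dominated convergence,
\[
(\phi F)(\Omega\,\cdot)\to(|x|^{2q}+|x|^{2q-2\alpha})\,\psi\qquad{\rm in}\ L^2 .
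\]
These $\psi$ are dense among the even Schwartz functions, and their multiplier is positive almost everywhere with
polynomial growth. So the limits are dense among the even functions of $L^2$. They approximate $\bar a$, which
proves (ii).

Now suppose that (ii) holds, with $v=\phi F$, and that $\ell\Omega$ is bounded along a sequence. On $\Pi$ we have
$\eta\phi=(1-a)v$. So $\eta\phi(\Omega\,\cdot)$, restricted to its central period, tends in $L^2$ to
$\bar a(1-\bar a)$. The period tends to infinity and the $L^2$ norm over a period is bounded, so the unrestricted
functions have the same limit as tempered distributions. Their frequencies lie in $[-\ell\Omega,\ell\Omega]^d$.
By the Paley--Wiener theorem, $\bar a(1-\bar a)$ is the restriction of an entire function. On a coordinate axis we
obtain an entire function $g$ with
\[
g(t)(1+t^{2\alpha})^2=t^{2\alpha}\qquad{\rm for}\ t>0 .
\]
This identity extends to $|\arg t|<\pi$. It fails at $t=e^{i\pi/(2\alpha)}$, which lies in that region because
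$2\alpha>1$. Hence (ii) implies (iii). \hfill$\square$

\head{Proof of Theorem 4.4.} Let ${\bf z}$ be the vector of the values of $Z$ at the distinct sites; its covariance
matrix is nonsingular. Integrating out the errors replaces $G$ by a $\Lambda$-local function of ${\bf z}$, with the
same means and no larger variance. The derivative in (4.1) is the covariance of this function with the score of
${\bf z}$, and this score belongs to the second Wiener chaos. Projecting on that chaos therefore preserves the
derivative and does not increase the variance. The projection of a function of some coordinates of ${\bf z}$ is a
centered quadratic form in the same coordinates. We may thus assume that $G={\bf z}^TA{\bf z}$, with $A$ symmetric
and $A_{jk}=0$ unless $x_j-x_k\in\Lambda$.

Put $\hat A(\omega',\omega):=\sum_{j,k}A_{jk}e^{i\omega'\cdot x_j-i\omega\cdot x_k}$. Then
\[
\Var\,G=2\iint|\hat A(\omega+\xi,\omega)|^2f(\omega+\xi)f(\omega)\,d\omega\,d\xi .
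\]
For $x\in\Lambda$, the definition of $u_\Lambda$, which is even, gives
\[
\frac{\partial K_\vartheta(x)}{\partial\log\theta}=-2\alpha\int uf\,e^{i\omega\cdot x}d\omega
=-2\alpha\int u_\Lambda f\,e^{i\omega\cdot x}d\omega .
\]
Let $\chi(x)=\int\hat\chi(\xi)e^{i\xi\cdot x}d\xi$ be smooth, compactly supported and equal to $1$ on ${\cal D}$.
Inserting the factor $\chi(x_j/L)=1$ in $\sum_{j,k}A_{jk}K_\vartheta(x_j-x_k)$, we get
\[
\frac{\partial\,\E_\vartheta G}{\partial\log\theta}
=-2\alpha\iint\hat A(\omega+\xi,\omega)\,L^d\hat\chi(L\xi)\,u_\Lambda(\omega)f(\omega)\,d\omega\,d\xi .
\]
Now $f(\omega)/f(\omega+\xi)\le(1+|\xi|)^{2\alpha}$. So the Cauchy--Schwarz inequality yields
\[
\Big(\frac{\partial\,\E_\vartheta G}{\partial\log\theta}\Big)^2\le
2\alpha^2\|u_\Lambda\|^2\;\Var\,G\;\;L^d\int|\hat\chi(\xi)|^2\,(1+|\xi|/L)^{2\alpha}\,d\xi .
\]
As $L\to\infty$, the last integral tends to $(2\pi)^{-d}\int\chi^2$, and $\int\chi^2$ can be made arbitrarily close
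to $|{\cal D}|$. Define $1+\zeta(L)$ as the infimum over $\chi$ of this integral multiplied by
$(2\pi)^d/|{\cal D}|$. Then $\zeta(L)\to0$, and (4.1) holds. \hfill$\square$

\end{document}
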